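\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pee}{\mathbb P}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\gen}{\mathcal L}
\newcommand{\caG}{\mathcal G}
\newcommand{\caT}{\mathcal T}
\newcommand{\caE}{\mathcal E}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Loss and recovery of Gaussian concentration\\ under autonomous diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
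Let $\mu_t$ be the law at time $t$ of a non-explosive diffusion on $\R^d$ with time-independent, locally Lipschitz coefficients. We ask whether the Gaussian concentration bound (GCB) can be lost and later recovered, and we determine all the sets that occur as the set of times at which $\mu_t$ satisfies GCB. They are the intervals if $d=1$, and the $F_\sigma$ sets if $d\geq2$.

The one-dimensional result comes from a monotonicity property shared by all such diffusions on the line: if the interval $I$ contains the starting point $z$, then $\pee_z(X_t\notin I)^{1/t}$ is non-decreasing in $t$.

For $d\geq 2$ and $\delta>0$ we construct one reversible diffusion with unit noise such that every lower semicontinuous function of time with values in $[\delta,\infty]$ is exactly the optimal GCB constant of $\mu_t$, for a suitable initial law. The Hessian of its potential can be made to grow arbitrarily slowly, whereas a bounded Hessian permits neither loss nor recovery.

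\medskip
\noindent{\scriptsize\textbf{Key-words:} Markov diffusions, Gaussian concentration, transport-entropy inequality, Sturm comparison, Langevin dynamics, small-noise scaling.}
\end{abstract}

\tableofcontents

\section{Introduction}

{\em Background.}
A probability measure $\mu$ on $\R^d$ satisfies a Gaussian concentration bound (GCB) if, for some finite $D$ and all Lipschitz functions $f$,
\begin{equation}\label{gcb}
\log\mu\big(\e^{f-\mu(f)}\big)\leq D\lip(f)^2 .
\end{equation}
This is the dual form of the transport-entropy inequality $T_1$ \cite{bg}. It holds if and only if $\mu$ has a Gaussian moment, meaning that $\int\e^{c\|x\|^2}\dd\mu<\infty$ for some $c>0$ \cite{dgw}.

Chazottes, Collet and Redig \cite{ccr} studied GCB for the law $\mu_t$ of a diffusion. They proved that it propagates when the noise is bounded and the outward drift grows at most linearly. They also showed that it can disappear immediately, that it can appear immediately, and that a time-dependent noise can destroy it after a delay. For propagation of transport and logarithmic Sobolev inequalities under curvature or contraction assumptions, see \cite{cg,mon1,mon2}.

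One motivation of \cite{ccr} is the evolution of the Gibbs property. For discrete spins this property can be lost and then recovered \cite{efhr}, while in the continuous-spin model of \cite{kr} it is lost for good. We are not aware of any earlier study of the corresponding alternative for Gaussian concentration under diffusions.

{\em The times at which GCB holds.}
Write $D(\mu)\in[0,\infty]$ for the best constant in \eqref{gcb}. For a diffusion with time-independent coefficients, we study the function $t\mapsto D(\mu_t)$ and the set
\[
\caG=\{t\geq0: D(\mu_t)<\infty\}.
\]
Consider first $\dd X_t=b(X_t)\dd t+\dd W_t$ with a $K$-Lipschitz drift, for instance the Ornstein-Uhlenbeck process. If $\varphi_t$ is the flow of $b$, Gr\"onwall's lemma gives
\begin{equation}\label{gronwall}
\|X_t-\varphi_t(X_0)\|\leq \e^{Kt}\sup_{s\leq t}\|W_s\| .
\end{equation}
The right-hand side has a Gaussian moment and $\varphi_t$ is bi-Lipschitz. Hence $\caG$ is either empty or all of $[0,\infty)$.

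Now let the coefficients be only locally Lipschitz, and assume that the process does not explode. We show that the answer then depends on the dimension. On the line, for every initial law, every interval $I$ and $0<t\leq T$,
\begin{equation}\label{three}
\mu_t(I^c)\leq\mu_0(I^c)+\mu_T(I^c)^{t/T}.
\end{equation}
The coefficients do not enter this inequality, and the exponent is optimal. It follows that GCB at two times implies GCB in between. In dimension $d\geq2$, by contrast, every lower semicontinuous function bounded below by a positive constant occurs as $t\mapsto D(\mu_t)$, even for gradient drift and unit noise. For example, GCB can hold at all rational times and fail at all irrational ones.

The closest analogue of \eqref{three} that we know is due to Escauriaza, Kenig, Ponce and Vega \cite{ekpv}. They deduce Gaussian decay at intermediate times from Gaussian decay at a final time for $\partial_tu=\Delta u+Vu$, in any dimension, when $V$ is bounded. Our results show that, for diffusions with no bounds on the coefficients, interpolation of Gaussian decay between two times holds in dimension one and in no other. For a different interpolation, namely Wasserstein geodesics in the plane, failure of the Poincar\'e and $T_2$ inequalities at intermediate times was recently shown in \cite{gmw}.

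{\em Outline of the paper.}
Section \ref{sec:setting} gives the definitions, a moment criterion for \eqref{gcb}, and the precise questions. Section \ref{sec:line} treats the line by comparing the diffusion with eigenfunctions of its generator. Section \ref{sec:high} treats $d\geq2$ by carving narrow channels into a quadratic potential. Each channel carries a small mass outwards and back on a prescribed schedule. Two auxiliary arguments are placed in the appendices.

\section{Setting and main questions}\label{sec:setting}

\subsection{The optimal constant and the tail constant}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\lip(f)$ for the Lipschitz constant of $f$. Intervals may be unbounded, reduced to a point, or empty.

\begin{definition}
Let $\mu$ be a probability measure on $\R^d$.
\begin{itemize}
\item[(a)] The optimal constant $D(\mu)$ is the least $D\geq0$ such that \eqref{gcb} holds for all Lipschitz $f$. It is $\infty$ if there is no such $D$, or if $\mu$ has no first moment.
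\item[(b)] With the convention $\log(1/0)=\infty$, the tail constant is
\[
\Lambda(\mu)=\limsup_{R\to\infty}\frac{R^2}{4\log\big(1/\mu(\|x\|>R)\big)} .
\]
\end{itemize}
\end{definition}

By \cite[Proposition 2.1]{ccr}, if \eqref{gcb} holds for smooth compactly supported $f$, then it holds for all Lipschitz $f$ with the same constant. Thus
\begin{equation}\label{sup}
D(\mu)=\sup_{f\in C_c^\infty(\R^d)\setminus\{0\}}\frac{\log\mu\big(\e^{f-\mu(f)}\big)}{\lip(f)^2}.
\end{equation}

\subsection{Comparison with Gaussian moments}

To compute $D(\mu_t)$ exactly, we need a version of \cite[Theorem 2.3]{dgw} and \cite[Theorem 2.1]{ccr} that loses no multiplicative factor. It is proved in Appendix \ref{app:moment}.

\begin{lemma}\label{moment}
Let $X$ have law $\mu$.
\begin{enumerate}
\item We have $\Lambda(\mu)\leq D(\mu)$.
\item If $A>0$ and $\displaystyle\E\exp\Big(\frac{(\|X\|+\E\|X\|)^2}{4A}\Big)\leq\frac54$, then $D(\mu)\leq A$.
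\item $D(\mu)$ is finite if and only if $\Lambda(\mu)$ is finite, if and only if $\mu$ has a Gaussian moment.
\end{enumerate}
\end{lemma}

\subsection{Autonomous diffusions on $\R^d$}

By an {\em autonomous diffusion} we mean the solution of
\begin{equation}\label{sde}
\dd X_t=b(X_t)\dd t+\sigma(X_t)\dd W_t,
\end{equation}
where $W$ is a standard Brownian motion on $\R^d$ independent of $X_0$, under two hypotheses.
\begin{itemize}
\item[(H1)] The functions $b$ and $\sigma$ are locally Lipschitz.
\item[(H2)] The solution does not explode, whatever the starting point.
\end{itemize}
The noise may be degenerate. In \cite{ccr}, non-explosion is ensured by a growth condition, which we do not impose. We denote by $\mu_t$ the law of $X_t$, and by $\pee_z$ the law of the process started at $z$.

\begin{proposition}\label{lsc}
For every autonomous diffusion and every $\mu_0$, the function $t\mapsto D(\mu_t)$ is lower semicontinuous. In particular $\caG$ is an $F_\sigma$ set, that is, a countable union of closed sets.
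\end{proposition}

\begin{proof}
The map $t\mapsto\mu_t$ is weakly continuous, so \eqref{sup} expresses $D(\mu_t)$ as a supremum of continuous functions of $t$. Moreover $\caG=\bigcup_n\{t:D(\mu_t)\leq n\}$.
\end{proof}

Our questions are the following.
\begin{itemize}
\item[(Q1)] Can GCB hold at two times and fail at a time in between?
\item[(Q2)] Which subsets of $[0,\infty)$ occur as $\caG$?
\item[(Q3)] Is the time dependence of $D(\mu_t)$ constrained by anything besides lower semicontinuity?
\end{itemize}

\section{Diffusions on the line}\label{sec:line}

\subsection{A general result}

An orbit of an autonomous differential equation on $\R$ is monotone, so it never returns to an interval that it has left. The next theorem is the form that this fact takes in the presence of noise.

\begin{theorem}\label{mono}
Let $X$ be an autonomous diffusion on $\R$, let $I$ be an interval and let $z\in I$. Then
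\[
t\longmapsto\pee_z(X_t\notin I)^{1/t}
\]
is non-decreasing on $(0,\infty)$.
\end{theorem}

The proof is an intersection comparison in the tradition of Sturm; see \cite{gal} for this method. That diffusions do not create sign changes is classical \cite{km,ew}. We prove the case we need with three independent copies of the process, a device used by Hobson \cite{hobson} to propagate convexity.

\begin{proof}
By Appendix \ref{app:approx}, we may assume that $b,\sigma$ are smooth and bounded with all derivatives bounded, that $\inf\sigma>0$, and that $I$ is compact with non-empty interior. Put $a=\sigma^2/2$ and $\gen=a\,\partial_y^2+b\,\partial_y$. For $t>0$, the function $u(t,y)=\pee_y(X_t\notin I)$ is smooth, takes values in $(0,1)$, and solves $\partial_tu=\gen u$.

Suppose that $t^{-1}\log u(t,z)$ has a negative derivative at some $t>0$, fixed from now on. This means that $\partial_tu(t,z)+\lambda_0u(t,z)<0$, where $\lambda_0=-t^{-1}\log u(t,z)>0$. Taking $\lambda$ slightly larger than $\lambda_0$, we get
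\begin{equation}\label{absurd}
\partial_tu(t,z)+\lambda u(t,z)<0\qquad\text{and}\qquad \e^{\lambda t}u(t,z)>1 .
\end{equation}

{\em Step 1: a tangent eigenfunction.}
Let $\psi$ be the solution on $\R$ of
\[
\gen\psi=-\lambda\psi,\qquad\psi(z)=u(t,z),\qquad\psi'(z)=\partial_yu(t,z),
\]
and let $J$ be the component of $\{\psi>0\}$ containing $z$. The function $g=u(t,\cdot)-\psi$ satisfies $g(z)=g'(z)=0$. By \eqref{absurd},
\[
a(z)g''(z)=\gen g(z)=\partial_tu(t,z)+\lambda u(t,z)<0 .
\]
Hence there are points $y_1<y_2=z<y_3$ in $J$ with $g(y_1)<0$ and $g(y_3)<0$. For $0<c<1$ and $0\leq s\leq t$ define
\[
F(s,y)=u(t-s,y)-c\,\e^{\lambda s}\psi(y).
\]
We fix $c$ so close to $1$ that
\begin{equation}\label{signs}
F(0,y_1)<0,\quad F(0,y_2)>0,\quad F(0,y_3)<0,\quad c\,\e^{\lambda t}\psi(z)>1 .
\end{equation}

{\em Step 2: the sign of $F(t,\cdot)$.}
Since $u(0,\cdot)$ is the indicator function of $I^c$,
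\[
N:=\{y\in J:F(t,y)<0\}=(J\cap I)\cup\{y\in J:c\,\e^{\lambda t}\psi(y)>1\}.
\]
If $B$ is a primitive of $b/a$, then $(\e^B\psi')'=-\lambda\e^B\psi/a<0$ on $J$. So $\psi'$ changes sign at most once on $J$, and only from $+$ to $-$. Both sets in the union are therefore intervals. Both contain $z$, the first by assumption and the second by \eqref{signs}. Thus $N$ is an interval.

{\em Step 3: three copies.}
Let $X^1,X^2,X^3$ be independent copies of the diffusion started at $y_1,y_2,y_3$. The process $u(t-s,X^i_s)$ is the conditional probability of $\{X^i_t\notin I\}$ given the path up to time $s$. It is a martingale on $[0,t]$, and it is continuous, also at $s=t$ by martingale convergence. The process $\e^{\lambda s}\psi(X^i_s)$ is a continuous martingale too, because $\psi$ and $\psi'$ grow at most exponentially and the coefficients are bounded.

Hence $F(s,X^i_s)$ is a continuous martingale with a non-zero initial value. By optional stopping, it has positive probability of not vanishing on $[0,t]$. By independence, with positive probability none of the three vanishes. We place ourselves on this event.

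For $i=1,3$ we have $F(s,X^i_s)<0$, hence $\psi(X^i_s)>0$, for all $s\leq t$. These two paths stay in $J$, and so they end in $N$. Since $F(s,X^2_s)>0$, the path $X^2$ meets neither of them, whence $X^1_t<X^2_t<X^3_t$. As $N$ is an interval, $X^2_t\in N$. This contradicts $F(t,X^2_t)>0$.
\end{proof}

\subsection{Loss without recovery}

\begin{theorem}\label{interp}
Consider an autonomous diffusion on $\R$, any initial law $\mu_0$, and times $0<t\leq T$. Then \eqref{three} holds for every interval $I$, and
\begin{equation}\label{lambdabound}
\Lambda(\mu_t)\leq\max\Big\{\Lambda(\mu_0),\,\frac Tt\,\Lambda(\mu_T)\Big\}.
\end{equation}
If $\mu_0$ and $\mu_T$ satisfy GCB and have means $m_0$ and $m_T$, then
\begin{equation}\label{dbound}
D(\mu_t)\leq C\Big(D(\mu_0)+\frac Tt\,D(\mu_T)+(m_T-m_0)^2\Big),
\end{equation}
where $C$ is an absolute constant. In particular, $\caG$ is always an interval.
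\end{theorem}

\begin{proof}
Theorem \ref{mono} and Jensen's inequality give
\[
\int_I\pee_z(X_t\notin I)\dd\mu_0(z)\leq\int_\R\pee_z(X_T\notin I)^{t/T}\dd\mu_0(z)\leq\mu_T(I^c)^{t/T}.
\]
This proves \eqref{three}. The choice $I=[-R,R]$ yields \eqref{lambdabound}.

For \eqref{dbound}, translate so that $m_0=0$, and let $B>D(\mu_0)+\frac TtD(\mu_T)$. Chernoff's bound for the functions $\pm x$, combined with \eqref{three}, gives
\[
\mu_t\big(|x|>|m_T|+R\big)\leq4\,\e^{-R^2/(4B)},\qquad R\geq0 .
\]
Thus $Z=(|X_t|-|m_T|)_+/\sqrt B$ satisfies $\pee(Z>R)\leq4\e^{-R^2/4}$. Consequently $\E\exp\big((2+Z+\E Z)^2/(4C)\big)\leq5/4$ for an absolute constant $C$. Since
\[
|X_t|+\E|X_t|\leq(B+m_T^2)^{1/2}\,(2+Z+\E Z),
\]
Lemma \ref{moment} gives $D(\mu_t)\leq C(B+m_T^2)$.

Finally, if $s<T$ both belong to $\caG$, we apply \eqref{dbound} to the process started from $\mu_s$ and obtain $[s,T]\subset\caG$.
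\end{proof}

\begin{remark}
Inequality \eqref{three} is not tied to Gaussian tails. For each $p>0$, it shows that the times at which $\int\e^{c|x|^p}\dd\mu_t<\infty$ for some $c>0$ form an interval.
\end{remark}

\subsection{Examples}

\subsubsection{The exponent $t/T$ is optimal}

Let $X_t=W_t-vt$ and $I=(-\infty,0]$. Then $\mu_0(I^c)=0$, and $\log\mu_t(I^c)\sim-v^2t/2$ as $v\to\infty$. So the exponent in \eqref{three} cannot be increased, even at the price of a prefactor depending on $t$ and $T$.

\subsubsection{Every interval occurs}

\begin{proposition}\label{intervals}
There is an autonomous diffusion on $\R$, with smooth coefficients and $0<\sigma\leq1$, such that every interval of $[0,\infty)$ equals $\caG$ for some initial law.
\end{proposition}

\begin{proof}
Let $\dd Y_t=-\sqrt{1+Y_t^2}\dd t+\dd W_t$, and write $Y_0=\sinh\xi$. The drift is $1$-Lipschitz, and its flow sends $\sinh\xi$ to $\sinh(\xi-t)$.

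Put $R_n=n!$ for $n\geq2$. If $s_n$ increases fast enough, there is an odd smooth function $h$ with $0<h'\leq1$ such that $H=h\circ\sinh$ satisfies
\[
H(s_n)=R_n,\qquad H(s_n+1/n)=R_{n+1}/2 .
\]
Indeed, we only need the slopes of $h$ between consecutive prescribed points to lie in $(0,1)$. As $h$ is a diffeomorphism of $\R$, the process $X=h(Y)$ is an autonomous diffusion with smooth coefficients and $\sigma=h'\circ h^{-1}$. By \eqref{gronwall} and Lemma \ref{moment}, $t\in\caG$ if and only if $H(\xi-t)$ has a Gaussian moment.

Let $(\alpha_n)$ and $(\beta_n)$ be bounded sequences. Give the law of $\xi$ mass $\e^{-R_n^2}$ at each of the points $s_n+\alpha_n$ and $-s_n+\beta_n$, and put the remaining mass at $0$. Fix $t$, and let $n$ be large.
\begin{itemize}
\item At $\xi=s_n+\alpha_n$, the value $|H(\xi-t)|$ is at most $R_n$ if $t\geq\alpha_n$, and at least $R_{n+1}/2$ if $t\leq\alpha_n-1/n$.
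\item At $\xi=-s_n+\beta_n$, it is at most $R_n$ if $t\leq\beta_n$, and at least $R_{n+1}/2$ if $t\geq\beta_n+1/n$.
\end{itemize}
If the upper bounds hold for all large $n$, there is a Gaussian moment. If one of the lower bounds holds for all large $n$, there is none, because $R_{n+1}/R_n\to\infty$.

So $\alpha_n=\alpha$ imposes exactly the condition $t\geq\alpha$, and $\alpha_n=\alpha+1/n$ imposes $t>\alpha$. Likewise $\beta_n=\beta$ imposes $t\leq\beta$, and $\beta_n=\beta-1/n$ imposes $t<\beta$. For an unbounded interval we omit the second family of atoms.
\end{proof}

\section{Diffusions in dimension at least two}\label{sec:high}

\subsection{A general result}

In this section we only need the Langevin equation
\begin{equation}\label{langevin}
\dd X_t=-\nabla U(X_t)\dd t+\dd W_t ,
\end{equation}
which is reversible with respect to $\e^{-2U(x)}\dd x$.

\begin{theorem}\label{universal}
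Let $d\geq2$ and $\delta>0$, and let $\omega:[0,\infty)\to[0,\infty)$ tend to infinity. There exist $\kappa=\kappa(d,\delta)>0$ and a smooth potential $U$ on $\R^d$ with
\[
U(x)\geq\frac\kappa2\|x\|^2,\qquad\|\nabla^2U(x)\|\leq\kappa+\omega(\|x\|),
\]
such that the following hold.
\begin{enumerate}
\item The diffusion \eqref{langevin} does not explode, and its reversible probability measure $\pi$ satisfies $D(\pi)\leq\delta$.
\item For every lower semicontinuous $\Phi:[0,\infty)\to[\delta,\infty]$, there is an initial law $\mu_0$ with a smooth positive density such that
\[
D(\mu_t)=\Lambda(\mu_t)=\Phi(t)\qquad\text{for all }t\geq0 .
\]
\end{enumerate}
\end{theorem}

The potential does not depend on $\Phi$. Together with Section \ref{sec:line}, the theorem settles (Q1) and (Q2).

\begin{corollary}\label{sets}
Let $G\subset[0,\infty)$. There exist an autonomous diffusion on $\R^d$ and an initial law with $\caG=G$ if and only if $G$ is an interval (when $d=1$), or an $F_\sigma$ set (when $d\geq2$).
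\end{corollary}

\begin{proof}
For $d=1$, combine Theorem \ref{interp} and Proposition \ref{intervals}. For $d\geq2$, necessity is Proposition \ref{lsc}. Conversely, if $G=\bigcup_{n\geq1}F_n$ with $F_n$ closed, then $\Phi(t)=\inf\{n:t\in F_n\}$ is lower semicontinuous and finite exactly on $G$. Apply Theorem \ref{universal} with $\delta=1$.
\end{proof}

\begin{remark}
\leavevmode\\
(a) The condition $\omega\to\infty$ cannot be dropped. By \eqref{gronwall}, a bounded Hessian forces $\caG=\emptyset$ or $\caG=[0,\infty)$. Similarly, our drift necessarily violates the linear growth bound under which GCB propagates in \cite[Theorem 3.1]{ccr}.\\
(b) For \eqref{langevin}, recovery requires an initial law with unbounded support. If $\mu_0$ has compact support, the parabolic Harnack inequality applied to $(t,z)\mapsto\pee_z(X_t\in A)$ gives $\mu_s\leq C_{s,t}\,\mu_t$ for $0<s<t$. Then $\caG$ is an interval containing $0$.
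\end{remark}

\subsection{Some preparatory constructions}\label{sec:prep}

Replacing $X_t$ by $\sqrt\delta\,X_{t/\delta}$ changes $U$ into $U(\cdot/\sqrt\delta)$ and $D(\mu_t)$ into $\delta D(\mu_{t/\delta})$, and similarly for $\Lambda$. Since $\omega$ is arbitrary, we may assume $\delta=1$. Define
\[
w(x)=\exp\Big(\tfrac14\big(\|x\|+\tfrac12\big)^2\Big),\qquad Z_\kappa=\int_{\|x\|\leq1}\e^{-\kappa\|x\|^2}\dd x ,
\]
and note that $w(x)\geq\max\{1,\|x\|\}$. Since $w(0)=\e^{1/16}<9/8$, we can fix $\kappa\geq1$ so large that
\begin{equation}\label{kappa}
\frac1{Z_\kappa}\int w(x)\,\e^{-\kappa\|x\|^2}\dd x\leq\frac98,\qquad
\frac1{Z_\kappa}\int\|x\|\,\e^{-\kappa\|x\|^2}\dd x\leq\frac14 .
\end{equation}

Under a potential $L^2V(x/L)$, the process $X/L$ is a gradient flow with noise of size $1/L$. As in Freidlin-Wentzell theory \cite{fw}, its deviations have probabilities of order $\e^{-cL^2}$, which is the scale of Gaussian tails at distance $L$. We need $c$ to be large, so we make the process travel very fast along a very long arc. The arc is a one-dimensional corrugation in the manner of Nash and Kuiper. This is the only place where $d\geq2$ is used.

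\begin{lemma}\label{arc}
Let $r:\R\to[0,\infty)$ be continuous, $K$ a compact interval and $\eta>0$. For arbitrarily large values of $v$, there is a smooth injective curve $\gamma:K\to\R^2\setminus\{0\}$ with $\|\gamma'\|=v$ and $\big|\|\gamma(t)\|-r(t)\big|\leq\eta$ on $K$.
\end{lemma}

\begin{proof}
Let $\epsilon=\eta/5$ and choose a smooth $\tilde r$ with $r+2\epsilon\leq\tilde r\leq r+3\epsilon$. Identify $\R^2$ with $\mathbb C$ and set
\[
\gamma_N(u)=\big(\tilde r(u)+\epsilon\sin Nu\big)\,\e^{\mathrm i\arctan u}.
\]
Then $r+\epsilon\leq\|\gamma_N\|\leq r+4\epsilon$. The polar angle has a positive derivative, so $\gamma_N$ is injective and $\gamma_N'$ does not vanish. As $N\to\infty$ we have $\|\gamma_N'(u)\|=\epsilon N|\cos Nu|+O(1)$, uniformly on bounded sets. The signed arc length from $0$ is therefore $\ell_N(u)=vu+O(1)$, with $v=2\epsilon N/\pi$. Hence $\ell_N^{-1}(vt)\to t$ uniformly on $K$, and $\gamma(t)=\gamma_N(\ell_N^{-1}(vt))$ has the required properties for large $N$.
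\end{proof}

The next lemma builds one channel. It must hold for all times, and whatever the other channels may be.

\begin{lemma}\label{channel}
Let $r:\R\to[0,\infty)$ be continuous with compact support, and let $0<\eta\leq1$. There exist a non-negative $Q\in C_c^\infty(\R^d\setminus\{0\})$, a number $L_0$, and probability measures $\nu_L$, $L\geq L_0$, with smooth densities supported in $L\supp Q$, having the following property. Let $L\geq L_0$ and
\[
U_L(x)=\frac\kappa2\|x\|^2+L^2Q(x/L).
\]
Let $U$ be smooth, with $U\geq U_L$ on $\R^d$ and $U=U_L$ on $L\supp Q$, and assume that \eqref{langevin} does not explode. Then
\begin{equation}\label{track}
\E_{\nu_L}\Big[w(X_t)\,;\ \big|\|X_t\|-Lr(t)\big|>\eta L\Big]\leq\frac12\qquad\text{for all }t\geq0 .
\end{equation}
\end{lemma}

\begin{proof}
{\em Step 1: the tube.}
Choose $T\geq3$ such that $r=0$ on $[T-3,\infty)$, and put $M=1+\max r$. Choose $0<\theta\leq1/2$ such that $|r(t)-r(t')|\leq\eta/2$ whenever $|t-t'|\leq\theta$. Let $\gamma:[-3,T+3]\to\R^2\subset\R^d$ be given by Lemma \ref{arc}, with error $\eta/4$ and with a speed $v$ such that
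\begin{equation}\label{speed}
v^2\geq\frac{\kappa M^2}4,\qquad\frac{\theta^2v^2}{16\,T}\geq M^2+1 .
\end{equation}
By the tubular neighbourhood theorem, for small $\rho>0$ the set
\[
\caT'=\big\{\gamma(u)+n:\ -2<u<T+2,\ n\perp\gamma'(u),\ \|n\|<2\rho\big\}
\]
is open, and each $y\in\caT'$ has a unique representation of this form. The functions $\tau(y)=u$ and $q(y)=\|n\|^2$ are smooth on $\caT'$, with bounded derivatives. Differentiating $\langle y-\gamma(\tau),\gamma'(\tau)\rangle=0$ and $q=\|y-\gamma(\tau)\|^2$, we find
\[
\nabla\tau=\frac{\gamma'(u)}{v^2-\langle n,\gamma''(u)\rangle},\qquad\nabla q=2n,\qquad\langle\nabla\tau,\nabla q\rangle=0 .
\]
We fix $\rho$ so small that $0\notin\overline{\caT'}$ and that, on $\caT'$,
\begin{equation}\label{thin}
\big|v^2\|\nabla\tau\|^2-1\big|\leq\frac\theta{4T},\qquad\big|\|y\|-r(\tau(y))\big|\leq\frac\eta2 .
\end{equation}
In particular $\|y\|<M$ on $\caT'$. Let $\caT=\{y\in\caT':-1<\tau<T+1,\ q<\rho^2\}$.

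{\em Step 2: the potential.}
Set
\[
H_0=\frac\kappa2M^2+(T+4)v^2,\qquad H_1=\frac\kappa2M^2+4v^2 .
\]
Take cut-off functions $\chi\in C_c^\infty(\caT')$ and $\zeta\in C_c^\infty(\R^d\setminus\{0\})$ with values in $[0,1]$, such that $\chi=1$ on $\caT$ and $\zeta=1$ on $\{\eta^2\leq\|y\|^2\leq4H_0/\kappa\}$. Define
\[
V_1=\frac\kappa2M^2+v^2\Big(T+2-\tau+\frac q{2\rho^2}\Big),\qquad V_2=\frac\kappa2\|y\|^2+H_0\,\zeta,
\]
\[
V=\chi V_1+(1-\chi)V_2,\qquad Q=V-\frac\kappa2\|y\|^2 .
\]
Then $Q\in C_c^\infty(\R^d\setminus\{0\})$ is non-negative, it is positive on $\caT$, and $U_L(x)=L^2V(x/L)$. We have $V\leq H_0$ on $\caT$, and
\begin{equation}\label{barrier}
V(y)\geq H_0+\frac\kappa4\|y\|^2\ \text{ if }\|y\|\geq M,\qquad
V(y)\geq H_1+\frac\kappa4\|y\|^2\ \text{ if }\|y\|\geq\eta .
\end{equation}
Indeed, $V_2\geq H_0+\kappa\|y\|^2/4$ whenever $\|y\|\geq\eta$, and $V=V_2$ for $\|y\|\geq M$. If $y\in\caT'$ and $\|y\|\geq\eta$, then $r(\tau(y))>0$ by \eqref{thin}. So $\tau(y)<T-3$, and $V_1(y)\geq H_1+v^2\geq H_1+\kappa\|y\|^2/4$ by \eqref{speed}.

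Fix a smooth probability density supported in the unit ball, and let $\nu_L$ be its translate by $L\gamma(0)$. For large $L$ it is supported in $L\caT$. Below, $X_0$ has law $\nu_L$, and $C$ denotes constants independent of $L$, $t$ and $U$.

{\em Step 3: the process follows the arc.}
Let $Y=X/L$ and let $S$ be its exit time from $\caT$. Up to time $S$,
\[
\dd Y_t=-\nabla V_1(Y_t)\dd t+L^{-1}\dd W_t .
\]
For $t\leq S\wedge T$, It\^o's formula and $\langle\nabla\tau,\nabla q\rangle=0$ give
\[
\tau(Y_t)-t=\tau(Y_0)+\int_0^t\Big(v^2\|\nabla\tau\|^2-1+\frac{\Delta\tau}{2L^2}\Big)(Y_s)\dd s+N_t ,
\]
where $N$ is a continuous martingale with $\langle N\rangle_{S\wedge T}\leq2T/(vL)^2$. We have $|\tau(Y_0)|\leq C/L$. By \eqref{thin}, for large $L$ the first two terms together have absolute value at most $\theta/2$. The exponential martingale inequality yields
\begin{equation}\label{clock}
\pee\Big(\sup_{t\leq S\wedge T}|\tau(Y_t)-t|>\theta\Big)\leq2\exp\Big(-\frac{\theta^2v^2L^2}{16\,T}\Big).
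\end{equation}
Next let $k=v^2/\rho^2$ and $\Psi=\exp(kL^2q)$. Since $\nabla V_1=-v^2\nabla\tau+\frac k2\nabla q$, the terms in $\|\nabla q\|^2$ cancel, and on $\caT$ we get
\[
\frac1{2L^2}\Delta\Psi-\langle\nabla V_1,\nabla\Psi\rangle=\frac k2(\Delta q)\,\Psi\leq C\Psi .
\]
Also $\Psi(Y_0)\leq C$, because $q(Y_0)\leq C/L^2$. Hence $\E\,\Psi(Y_{S\wedge T})\leq C$, and
\begin{equation}\label{wall}
\pee\big(S\leq T,\ q(Y_S)=\rho^2\big)\leq C\e^{-v^2L^2}.
\end{equation}
Consider the event
\[
\caE=\big\{S>T\text{ and }|\tau(Y_t)-t|\leq\theta\text{ for all }t\leq T\big\}.
\]
An exit through an end of $\caT$ by time $T$ is included in the event in \eqref{clock}. So \eqref{speed}, \eqref{clock} and \eqref{wall} give
\begin{equation}\label{bad}
\pee(\caE^c)\leq C\e^{-(M^2+1)L^2}.
\end{equation}
On $\caE$ we have $\big|\|Y_t\|-r(t)\big|\leq\eta$ for all $t\leq T$, by \eqref{thin} and the choice of $\theta$.

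{\em Step 4: two density bounds.}
The measure $\e^{-2U}\dd x$ is invariant, so domination by a multiple of it is preserved by the evolution. Since $U\leq L^2H_0$ on $L\caT$, we have $\nu_L\leq C\e^{2L^2H_0-2U}\dd x$. The law of $X_t$ obeys the same bound. From $U\geq U_L$ and \eqref{barrier} we obtain, for all $t\geq0$,
\begin{equation}\label{far}
\pee(X_t\in\dd x)\leq C\e^{-\kappa\|x\|^2/2}\dd x\qquad\text{on }\{\|x\|\geq ML\}.
\end{equation}

On $\caE$, the process $X$ coincides up to time $T$ with the solution $\tilde X$ of \eqref{langevin} for the potential $U_L$, with the same noise and starting point. The Hessian of $U_L$ is bounded uniformly in $L$. For a fixed Brownian path, $X_0\mapsto\tilde X_T$ is therefore a diffeomorphism with Jacobian $\exp\big(-\int_0^T\Delta U_L(\tilde X_s)\dd s\big)\geq1/C$. So the density of $\tilde X_T$ is at most $C$. On $\caE$ we also have $U(X_T)=L^2V_1(Y_T)\leq L^2H_1$. Thus
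\[
\pee(\caE,\ X_T\in\dd x)\leq C\e^{2L^2H_1-2U(x)}\dd x .
\]
By the Markov property this bound persists at later times. With \eqref{barrier} we obtain, for all $t\geq T$,
\begin{equation}\label{late}
\pee(\caE,\ X_t\in\dd x)\leq C\e^{-\kappa\|x\|^2/2}\dd x\qquad\text{on }\{\|x\|\geq\eta L\}.
\end{equation}

{\em Step 5: conclusion.}
We split the expectation in \eqref{track} into three parts. On $\{\|X_t\|\geq ML\}$ we use \eqref{far}. On $\caE^c\cap\{\|X_t\|<ML\}$ we use \eqref{bad} and $w(X_t)\leq\e^{M^2L^2}$. On $\caE$ the deviation in \eqref{track} can occur only for $t>T$. It then reads $\|X_t\|>\eta L$, and we use \eqref{late}. The total is at most
\[
C\e^{-L^2}+C\int_{\|x\|\geq\eta L}w(x)\,\e^{-\kappa\|x\|^2/2}\dd x .
\]
Since $\kappa\geq1$, this tends to $0$ as $L\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{universal}}

Recall that $\delta=1$. Decreasing $\omega$ if necessary, we assume $\omega(s)\leq\log(2+s)$.

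{\em The potential.}
Consider the tent functions $s\mapsto h(1-|s-s_0|/\ell)_+$, with $s_0$ rational and $h,\ell$ positive rationals. List them as $(r_n)_{n\geq1}$ so that each appears infinitely often. Let $Q_n$ be given by Lemma \ref{channel} for $r=r_n$ and $\eta=1/n$. We choose scales $L_n\geq n$ successively, and write
\[
A_n=L_n\supp Q_n,\qquad K_n=\exp\Big(\tfrac14\big(1+\tfrac2n\big)^2L_n^2\Big).
\]
As $\supp Q_n$ is compact and avoids the origin, we can take $L_n$ so large that Lemma \ref{channel} applies and that:
\begin{itemize}
\item $A_n$ lies in $\{\|x\|>n\}$ and is disjoint from $A_1,\dots,A_{n-1}$;
\item $\omega(\|x\|)\geq\sup\|\nabla^2Q_n\|$ for all $x\in A_n$;
\item $L_n(1+\max r_n)+1\leq K_n$.
\end{itemize}
Let $\nu_n$ be the corresponding initial law from Lemma \ref{channel}, and define
\[
U(x)=\frac\kappa2\|x\|^2+\sum_{n\geq1}L_n^2\,Q_n(x/L_n).
\]
This function is smooth and satisfies the two bounds in the theorem. In particular $\|\nabla U(x)\|\leq\|x\|\big(\kappa+\log(2+\|x\|)\big)$. Osgood's criterion, applied pathwise to $X-W$, excludes explosion. Hence \eqref{track} holds for this $U$ and every $n$.

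On the unit ball $U(x)=\kappa\|x\|^2/2$, so $\pi\leq Z_\kappa^{-1}\e^{-\kappa\|x\|^2}\dd x$. By \eqref{kappa}, $\pi(w)\leq9/8$ and $\int\|x\|\dd\pi\leq1/4$. Lemma \ref{moment} gives $D(\pi)\leq1$.

{\em The initial law.}
Given $\Phi$, we put mass in the channels whose schedule lies below $\sqrt\Phi$. Set
\[
\mathcal S=\{n:r_n(t)^2\leq\Phi(t)\text{ for all }t\geq0\},\qquad p_n=\frac{2^{-n-4}}{K_n},
\]
\[
\mu_0=\Big(1-\sum_{n\in\mathcal S}p_n\Big)\pi+\sum_{n\in\mathcal S}p_n\nu_n .
\]
The last sum is locally finite, so $\mu_0$ has a smooth positive density. Note that $\sum_np_nK_n=1/16$. From now on $t\geq0$ is fixed.

{\em Upper bound.}
Suppose that $A=\Phi(t)$ is finite. By \eqref{track} and $\|x\|\leq w(x)$, we have $\E_{\nu_n}\|X_t\|\leq L_n(1+\max r_n)+\frac12\leq K_n$. Since $\pi$ is invariant,
\[
\E_{\mu_0}\|X_t\|\leq\frac14+\frac1{16}\leq\frac12 .
\]
Let $n\in\mathcal S$, so that $r_n(t)\leq\sqrt A$. Because $A\geq1$ and $L_n\geq n$, on the event $\big|\|X_t\|-L_nr_n(t)\big|\leq L_n/n$ we have
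\[
\|X_t\|+\frac12\leq\Big(1+\frac2n\Big)L_n\sqrt A,\qquad\text{that is,}\qquad w(X_t)^{1/A}\leq K_n .
\]
Off this event we use $w^{1/A}\leq w$ and \eqref{track}. Thus $\E_{\nu_n}w(X_t)^{1/A}\leq2K_n$, and
\[
\E_{\mu_0}\exp\Big(\frac{(\|X_t\|+\frac12)^2}{4A}\Big)\leq\frac98+2\sum_np_nK_n=\frac54 .
\]
By Lemma \ref{moment}, $D(\mu_t)\leq\Phi(t)$.

{\em Lower bound.}
Let $0<c<\Phi(t)$, where $\Phi(t)$ may now be infinite. Pick a positive rational $h$ with $c<h^2<\Phi(t)$. By lower semicontinuity, $\Phi>h^2$ near $t$. So some tent $r$ of height $h$ in our list satisfies $r^2\leq\Phi$ on $[0,\infty)$ and $r(t)^2>c$. The infinitely many $n$ with $r_n=r$ all belong to $\mathcal S$. For these $n$, \eqref{track} and $w\geq1$ give
\[
\mu_t\Big(\|x\|>L_n\big(r(t)-\tfrac2n\big)\Big)\geq\frac{p_n}2=\exp\Big(-\big(1+o(1)\big)\frac{L_n^2}4\Big).
\]
Hence $\Lambda(\mu_t)\geq r(t)^2>c$. Letting $c\uparrow\Phi(t)$ and using Lemma \ref{moment}, we conclude that
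\[
\Phi(t)\leq\Lambda(\mu_t)\leq D(\mu_t)\leq\Phi(t).
\]
This proves the theorem. \qed

\subsection{Examples}

All the examples below use the single diffusion of Theorem \ref{universal} with $\delta=1$. Only the initial law changes.

\paragraph{Example 1: repeated loss and recovery.}
The set $\caG$ can be $\bigcup_{k\geq0}[2k,2k+1]$, the Cantor set, the non-negative rationals, or the complement of a single time. By Proposition \ref{lsc} and Baire's theorem, it is never the set of positive irrationals.

\paragraph{Example 2: finite but not locally bounded constants.}
Take $\Phi(1)=1$ and $\Phi(t)=1+|t-1|^{-1}$ for $t\neq1$. Then GCB holds at every time, but no single constant works on $[0,2]$.

\paragraph{Example 3: no convergence of the constant.}
Take $\Phi(t)=3+\sin t$. Then $D(\mu_t)$ oscillates between $2$ and $4$ forever, although the diffusion is ergodic and $D(\pi)\leq1$.

\appendix

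\section{Proof of Lemma \ref{moment}}\label{app:moment}

\textbf{Statement 1.} Let $D(\mu)<A<\infty$. Chernoff's bound for the $1$-Lipschitz function $\|x\|$ gives $\pee(\|X\|>\E\|X\|+R)\leq\e^{-R^2/(4A)}$ for $R\geq0$. Hence $\Lambda(\mu)\leq A$.

\medskip\noindent
\textbf{Statement 2.} For $\alpha,\beta\geq0$, the Cauchy-Schwarz inequality applied to the power series of $\sinh$ gives
\[
\sinh^2\sqrt{\alpha\beta}\leq\sinh\alpha\,\sinh\beta\leq(\e^\alpha-1)(\e^\beta-1).
\]
Let $f$ be Lipschitz, and put
\[
Y=f(X)-\E f(X),\qquad\alpha=A\lip(f)^2,\qquad\beta=\frac{(\|X\|+\E\|X\|)^2}{4A}.
\]
Then $|Y|\leq\lip(f)(\|X\|+\E\|X\|)=2\sqrt{\alpha\beta}$. Since $\e^{-Y}-1+Y\geq0$,
\[
\e^Y-1-Y\leq\e^Y+\e^{-Y}-2=4\sinh^2(Y/2)\leq4(\e^\alpha-1)(\e^\beta-1).
\]
We have $\E Y=0$ and $\E(\e^\beta-1)\leq1/4$. Taking expectations gives $\E\,\e^Y\leq\e^\alpha$.

\medskip\noindent
\textbf{Statement 3.} If $D(\mu)$ is finite, so is $\Lambda(\mu)$ by Statement 1. If $\Lambda(\mu)$ is finite, integrating the tail gives a Gaussian moment. If there is a Gaussian moment, the hypothesis of Statement 2 holds for large $A$ by dominated convergence. \qed

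\section{An approximation argument}\label{app:approx}

We justify the reduction made in the proof of Theorem \ref{mono}. Let $b,\sigma$ satisfy (H1) and (H2) on $\R$, so that their martingale problem is well posed. Choose smooth bounded functions $b_n$ and $\sigma_n\geq1/n$, each with bounded derivatives of all orders, such that $b_n\to b$ and $\sigma_n\to|\sigma|$ locally uniformly.

By \cite[Theorem 11.1.4]{sv}, if continuous coefficients converge locally uniformly and the limiting martingale problem is well posed, then the solutions started at a given point converge in law. So the diffusions $X^n$ with coefficients $b_n,\sigma_n$, started at $z$, converge in law to $X$.

Fix $0<t<T$ and a compact interval $I=[\alpha,\beta]$ containing $z$. For $\epsilon>0$ let $I_\epsilon=[\alpha-\epsilon,\beta+\epsilon]$. The regular case of Theorem \ref{mono} gives
\[
\pee_z(X^n_t\notin I_\epsilon)^{1/t}\leq\pee_z(X^n_T\notin I_\epsilon)^{1/T}.
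\]
For all but countably many $\epsilon$, the endpoints of $I_\epsilon$ are not atoms of $X_t$ or $X_T$, and we may let $n\to\infty$. Letting $\epsilon\downarrow0$ along such values gives the inequality for $X$ and $I$. Finally, any interval containing $z$ is an increasing union of compact intervals containing $z$. \qed

\end{document}
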